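# Which Graph Metrics Have Fully Polynomial Earth-Mover Sketches?

Claude

*Autonomous unpublished manuscript*

**Abstract**

McGregor and Stubbs showed that the Earth-Mover distance between two $k$-point multi-sets in a known $n$-node graph with $t$ independent cycles can be $(1+\epsilon)$-approximated from a linear sketch of size $O(t\epsilon^{-2}\operatorname{polylog} nk)$. We ask which graphs, however many cycles they have, are as easy to sketch as trees and cycles. We answer this for all minor-closed families, with edges allowed integer lengths up to $W$. Such a family has sketches of $\operatorname{poly}(1/\epsilon,\log nkW)$ bits if and only if it excludes some apex-forest and some outerplanar graph. In particular, bounded pathwidth suffices but treewidth two does not: a tree with one extra node can require $(1/\epsilon)^{\Omega(\log 1/\epsilon)}$ bits even when $\log nkW\le 1/\epsilon$. The upper bound concerns size rather than running time. The lower bound holds for all one-way protocols.

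## 1 Introduction

Let $G=(V,E)$ be a connected graph with $n\ge 2$ nodes, $m$ edges, and edge lengths $\ell_e\in\{1,\dots,W\}$, and let $d$ be its shortest-path metric. The *Earth-Mover Distance* between multi-sets $A,B$ of $k$ nodes each is

$$\mathrm{EMD}(A,B)=\min_{\pi}\sum_{a\in A}d(a,\pi(a)),$$

where the minimum is over bijections $\pi:A\to B$. We wish to estimate it from short random linear projections of $A$ and $B$.

Brody et al. [8] gave a $(1+\epsilon)$-approximation of poly-logarithmic size when $G$ is a cycle. McGregor and Stubbs [16], whose work is the closest to ours, viewed the problem as $\ell_1$ regression. For unit lengths they obtained size $O(\epsilon^{-2}\operatorname{polylog}nk)$ on trees and $O(t\epsilon^{-2}\operatorname{polylog}nk)$ on graphs with $t=m-n+1\ge1$. On a graph as simple as a ladder or a wheel, however, $t=\Omega(n)$ and this is no better than storing the input.

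A different approach embeds the graph in a random tree, as in Charikar [9]. This gives poly-logarithmic sketches with a constant approximation factor for outerplanar graphs, by Gupta et al. [12]. It gives factor $O((4p)^{p^3+1})$ for graphs of pathwidth $p$, by Lee and Sidiropoulos [15]. It does not give factors approaching 1. Lower bounds are known for the hypercube [3] and the planar grid [5], but these do not address graphs so close to trees.

Say that a family of graphs has *fully polynomial sketches* if each connected member, under every choice of lengths, has $(1+\epsilon)$-approximate linear sketches of $\operatorname{poly}(1/\epsilon,\log nkW)$ bits. Which families have them?

### 1.1 Our Techniques and Results

As in [16], the graph is known in advance. We bound the size of a sketch and make no claim about the time needed to construct or post-process it.

Our parameter counts the cycles that are open at the same moment as we scan the edges. For $X\subseteq E$, let $t(X)$ be the number of independent cycles in $(V,X)$. The *width* of $G$ is the least $q$ for which some ordering of the edges satisfies

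$$t(E)-t(\{e_1,\dots,e_i\})-t(\{e_{i+1},\dots,e_m\})\le q\quad\text{for all } i.$$

This is the pathwidth of the cycle matroid, known in coding theory as trellis-width; see Kashyap [14]. An *apex-forest* (*apex-tree*) is a graph that becomes a forest (tree) when one node is deleted.

1. *Graphs of Bounded Width:* If the width is at most $q\ge1$, there are $(1+\epsilon)$-approximate linear sketches of $(2^q\epsilon^{-1}\log nkW)^{O(q)}$ bits, whatever the value of $t$. This covers every graph whose blocks have pathwidth at most $q$. See Section 3.

2. *Apex-Trees and Outerplanar Graphs:* For every sufficiently small $\epsilon$, there are instances with $\log nkW\le1/\epsilon$ that require $(1/\epsilon)^{\Omega(\log1/\epsilon)}$ bits of one-way communication. The graph can be an apex-tree with unit lengths, or an outerplanar graph with integer lengths. See Section 4.

3. *Arbitrary Minor-Closed Families:* A minor-closed family has fully polynomial sketches if and only if it excludes an apex-forest and an outerplanar graph. This follows from the first two results and a structure theorem of Huynh et al. [13] and Dang and Thomas [10]. See Section 5.

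**Technical Approach.** We approximate the regression cost by a formula with $O(q)$ layers of sums, minima and maxima, and then sketch the formula. Where every open cycle is accumulating length quickly, we can cut the edge ordering at small expected cost. Between such places some open cycle barely moves, and a change of coordinates close to the identity eliminates it and lowers the width by one. For the lower bound, we show that setting the capacities in a tree lets one player read a coefficient of a polynomial held by the other. The precision needed is exponential in the degree but only linear in the number of variables.

## 2 Preliminaries

**Notation.** Let $[m]=\{1,\dots,m\}$ and $0<\epsilon<1/2$. An unadorned $\|\cdot\|$ is the $\ell_1$ norm. For a vector $v$ and a set $I$ of coordinates, $v_I$ agrees with $v$ on $I$ and is zero elsewhere. We also regard $v_I$ as an element of $\mathbb R^I$. For a subspace $C$, let $C_I=\{c\in C:c=c_I\}$. Multi-sets are identified with their vectors of multiplicities.

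A *linear sketch* is a random integer matrix $S$ with a procedure that, given $S$, $SA$ and $SB$, returns $(1\pm\epsilon)\mathrm{EMD}(A,B)$ with probability at least $2/3$. Its size is the number of bits needed to store $SA$. In a *one-way protocol*, Alice holds $A$ and sends one message to Bob, who holds $B$ and must return such an estimate. They share random bits. Every linear sketch gives a protocol of the same size.

**EMD as regression.** Orient the edges arbitrarily. It is standard that $\mathrm{EMD}(A,B)$ is the minimum of $\sum_e\ell_e|f_e|$ over real flows $f$ with net outflow $A-B$. Two such flows differ by a circulation. Define

$$C=\{(\ell_ef_e)_{e\in E}: f\text{ is a circulation}\}.$$

Given a rooted spanning tree $T$, let $f^A$ be the flow that sends every point of $A$ to the root along $T$. Define $f^B$ likewise and put $z_e=\ell_e(f^A_e-f^B_e)$. Then $z$ is an integer linear image of $A-B$, $\|z\|\le nkW$, and

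$$\mathrm{EMD}(A,B)=\min_{c\in C}\|z-c\|,\qquad \|z\|=\mathrm{EMD}_T(A,B),\tag{1}$$

where $\mathrm{EMD}_T$ uses the metric of $T$. For unit lengths these identities appear in [16]. We will choose $T$ using the following result of Elkin et al.

**Theorem 1** (Low-stretch trees [11])**.** *There is a distribution over spanning trees $T$ of $G$ with $\mathbb E[d_T(u,v)]\le O(\log^3n)\cdot d(u,v)$ for all $u,v$.*

**Width.** For any subspace $C\subseteq\mathbb R^m$, let

$$C^{(i)}=C_{\le i}\oplus C_{>i}=\{c\in C:c_{\le i}\in C\}.$$

The *width* of $C$ is $\max_i\dim(C/C^{(i)})$. The width of $G$ is the width of the subspace in Eq. 1 under the best edge ordering. If $C$ has width at most $q$ and we cut $[m]$ at $s$ places into intervals $I$, then

$$\dim\Big(C\Big/\bigoplus_I C_I\Big)\le sq,\tag{2}$$

since the direct sum is the intersection of $s$ of the spaces $C^{(i)}$.

**Lemma 2.** *If every block of $G$ has pathwidth at most $p$, then $G$ has width at most $p$.*

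*Proof.* The circulation space is the direct sum of those of the blocks, so we may order the blocks consecutively and consider just one. Take a path decomposition with bags of size at most $p+1$, and sort the edges by the first bag that contains both ends. A node that meets both $\{e_1,\dots,e_i\}$ and a later edge lies in the bag of $e_i$. Hence the restriction of a circulation to the first $i$ edges has a net outflow that is supported on this bag and sums to zero. This defines a linear map of rank at most $p$ with kernel $C^{(i)}$. □

**Example 1.** *Trees have width 0 and cycles have width 1. Ladders and $K_{2,n}$ have width at most 2, and wheels have width at most 3.*

## 3 Graphs of Bounded Width

This section proves the upper bound.

**Theorem 3.** *If $G$ has width at most $q\ge1$, then EMD on $G$ has a $(1+\epsilon)$-approximate linear sketch of $(2^q\epsilon^{-1}\log nkW)^{O(q)}$ bits.*

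The induction passes through subspaces that do not come from graphs, and it needs a linear term in the objective. For $C\subseteq\mathbb R^I$ and $a\in[-1,1]^I$, define

$$R_{C,a}(z)=\min_{c\in C}\big(\|z-c\|+\langle a,c\rangle\big)=\max\{\langle z,\tau\rangle:\tau\in a+C^\perp,\ \|\tau\|_\infty\le1\}.\tag{3}$$

The equality is linear programming duality. It shows that $R_{C,a}$ is subadditive.

A *hierarchy* of depth $D$ on $I$ is a rooted tree whose leaves are the elements of $I$, all at depth $D$. An *$M$-formula* on a hierarchy of depth 0 is a 1-Lipschitz function of the single coordinate. If the subtrees of the root have leaf sets $I_1,I_2,\dots$, an $M$-formula is the minimum, or the maximum, of at most $M$ functions of the form $\sum_jF_j(z_{I_j})$, where each $F_j$ is an $M$-formula on the $j$-th subtree.

Formulas are 1-Lipschitz in $\ell_1$. Adding a constant to a formula, or translating its argument, gives another formula on the same hierarchy.

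Call $C\subseteq\mathbb R^I$ *$(D,M,\epsilon,\Lambda)$-expressible* if we can randomly choose, from finitely many possibilities, a depth-$D$ hierarchy on $I$ and a family $(F_a)_{a\in[-1,1]^I}$ of $M$-formulas on it with two properties. First, for every outcome and all $a,z$,

$$F_a(z)\ge R_{C,a}(z)-\epsilon\|z\|.\tag{L}$$

Second, for all $z$ and all $c\in C$ with $\|c\|\le\Lambda$,

$$\mathbb E\Big[\sup_a\big(F_a(z)-\langle a,c\rangle\big)\Big]\le\|z-c\|+\epsilon(\|c\|+|I|).\tag{U}$$

The hierarchy does not depend on $a$.

**Lemma 4.** *For all $\Lambda\ge1$, every subspace $C\subseteq\mathbb R^m$ of width at most $q$ is $(3q+1,M,\epsilon,\Lambda)$-expressible with $\log M\le2^{O(q)}\epsilon^{-2}\log(\Lambda/\epsilon)$.*

The next two subsections prove this lemma.

### 3.1 Reducing the Width

Fix $C$ of width at most $q\ge1$ and $0<\eta\le1/4$. The cost of closing off $c\in C$ at position $i$ is the seminorm

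$$\rho_i(c)=\min_{g\in C}\|c_{\le i}-g\|\le\min(\|c_{\le i}\|,\|c_{>i}\|).$$

Call a nonempty interval $I=(i,j]$ *slow* if some $\lambda\in C$ has $\rho_i(\lambda)=1$ and $\|\lambda_I\|<\eta$.

**Example 2.** *For a cycle with unit lengths and edges in cyclic order, $C$ is spanned by $(1,\dots,1)$. The interval $(i,j]$ is slow exactly when $j-i<\eta\min(i,m-i)$.*

The following substitution is modeled on reduction of order for linear differential equations, with $\lambda$ as the known solution.

**Lemma 5.** *If $I$ is slow, there is a linear map $\Phi:\mathbb R^m\to\mathbb R^I$ such that*

1. *$\|\Phi v-v\|\le2\eta\|v\|$ for all $v\in\mathbb R^I$,*
2. *$C'=\Phi C$ has width at most $q-1$, and*
3. *$\Phi C_I$ has codimension at most $2q$ in $C'$.*

*Proof.* Let $\lambda$ witness that $I=(i,j]$ is slow. By Eq. 3 there is $\tau\in C^\perp$ with $\|\tau\|_\infty\le1$ and $\langle\lambda_{\le i},\tau\rangle=1$. Put $\alpha_e(v)=\langle v_{\le e},\tau\rangle$. Then $|\alpha_e(v)|\le\|v\|$, and $\alpha_e(\lambda)\ge1-\eta\ge1/2$ for $e\in I$. Define

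$$(\Phi v)_e=v_e-\frac{\alpha_e(v)}{\alpha_e(\lambda)}\,\lambda_e\qquad(e\in I).$$

The first claim follows from $\|\lambda_I\|<\eta$.

Fix a position $p$. If $c\in C_{\le p}$, then $\alpha_e(c)=\langle c,\tau\rangle=0$ for $e\ge p$, so $\Phi c$ vanishes after $p$. If $c\in C_{>p}$, then $\alpha_e(c)=0$ for $e\le p$, so $\Phi c$ vanishes up to $p$. For $p\in I$, the map $\Phi$ therefore induces a surjection $C/C^{(p)}\to C'/C'^{(p)}$. Its kernel contains the class of $\lambda$, because $\Phi\lambda=0$. This class is nonzero, because $\alpha_p$ vanishes on $C^{(p)}$ but not at $\lambda$. This proves the second claim.

Taking $p=i$ and $p=j$ shows that $\Phi$ vanishes on $C_{\le i}$ and on $C_{>j}$. The third claim now follows from Eq. 2. □

**Lemma 6.** *In the setting of Lemma 5, suppose $C'$ is $(D,M,\eta,2\Lambda)$-expressible and $M\ge(9/\eta)^{2q}$. Then $C_I\subseteq\mathbb R^I$ is $(D+1,M,19\eta,\Lambda)$-expressible.*

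*Proof.* We work in $\mathbb R^I$, where $\Phi$ is invertible. Its inverse transpose $\Psi$ satisfies $\|\Psi v-v\|_\infty\le4\eta\|v\|_\infty$ and maps $C_I^\perp$ onto $(\Phi C_I)^\perp$.

Given $a$, let $Q_a=(a+C_I^\perp)\cap[-1,1]^I$. Consider the image of $\Psi Q_a$ in the normed quotient $\ell_\infty^I/C'^\perp$. It has diameter at most 4 and lies in an affine space of dimension at most $2q$. By the volume bound, it contains an $\eta$-net of size at most $(9/\eta)^{2q}$. Choose one preimage in $Q_a$ of each net point and call the resulting set $\mathcal N_a$. Since $Q_a$ has diameter at most 2, for every $\tau\in Q_a$ there are $b\in\mathcal N_a$ and $u\in C'^\perp$ with

$$\|\tau-b-u\|_\infty\le\eta+8\eta=9\eta.\tag{4}$$

Write $\bar b=b/(1+9\eta)$ and let $(F'_b)$ be the formulas for $C'$. Add a new root above their hierarchy and define

$$F_a(z)=\max_{b\in\mathcal N_a}F'_{\bar b}(z).$$

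For (L), let $\tau\in Q_a$ attain $R_{C_I,a}(z)$ and take $b,u$ from Eq. 4. The vector $\tau'=(b+u)/(1+9\eta)$ lies in $\bar b+C'^\perp$. It satisfies $\|\tau'\|_\infty\le1$ and $\|\tau'-\tau\|_\infty\le18\eta$. Hence

$$F_a(z)\ge\langle z,\tau'\rangle-\eta\|z\|\ge R_{C_I,a}(z)-19\eta\|z\|.$$

For (U), let $c\in C_I$ with $\|c\|\le\Lambda$, so that $\|\Phi c\|\le2\|c\|\le2\Lambda$. Every $b\in\mathcal N_a$ has $\langle b,c\rangle=\langle a,c\rangle$, and so $\langle\bar b,\Phi c\rangle\le\langle a,c\rangle+11\eta\|c\|$. Applying (U) for $C'$ to $\Phi c$ gives

$$\begin{aligned}\mathbb E\sup_a\big(F_a(z)-\langle a,c\rangle\big)&\le\|z-\Phi c\|+\eta(\|\Phi c\|+|I|)+11\eta\|c\|\\&\le\|z-c\|+15\eta(\|c\|+|I|).\qquad\square\end{aligned}$$

### 3.2 Cutting and Gluing

*Proof of Lemma 4.* We use induction on $q$. If $q=0$, then by Eq. 2 the space $C$ is spanned by a set $X$ of coordinates. In that case

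$$R_{C,a}(z)=\sum_{e\in X}a_ez_e+\sum_{e\notin X}|z_e|$$

is itself a formula of depth 1. Now let $q\ge1$, $\eta=\epsilon/100$ and $L=\lceil\eta^{-2}\rceil$.

*Step 1: Cells.* Set $i_0=0$. While $i_s<m$, let $i_{s+1}$ be the least $j>i_s$ such that $(i_s,j]$ is not slow. Such a $j$ exists, since $\rho_i(c)\le\|c_{>i}\|$ shows that $j=m$ qualifies. By construction,

$$\rho_{i_s}(c)\le\eta^{-1}\|c_{(i_s,i_{s+1}]}\|\quad\text{for all }c\in C.\tag{5}$$

Split each $(i_s,i_{s+1}]$ into its last element and the remainder, which is empty or slow. Call the nonempty parts *cells*.

For each cell $I$, the space $C_I$ is $(3q-1,M,19\eta,3\Lambda)$-expressible, for an $M$ that we bound at the end. For a slow cell, apply the induction hypothesis to $C'$ with parameters $\eta$ and $6\Lambda$, and then Lemma 6. For a singleton, use the case $q=0$ and pad the depth. Let $(F^I_a)$ be the resulting formulas, which depend on $a$ only through $a_I$.

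*Step 2: Gluing a few cells.* Let $J$ be an interval consisting of at most $2L$ cells, and let $O=[m]\setminus J$. By Eq. 2, the space

$$C^0=C_O\oplus\bigoplus_{\text{cells }I\subseteq J}C_I$$

has codimension at most $(2L+1)q$ in $C$. Take an $\eta$-net of the radius-$\Lambda$ ball in the normed quotient $C/C^0$, of size at most $(3\Lambda/\eta)^{(2L+1)q}$. Let $\mathcal N\subseteq C$ contain a minimum-norm representative of each net point. Define the depth-$3q$ formula

$$F^J_a(z_J)=\min_{w\in\mathcal N}\Big(\langle a,w\rangle+19\eta\|w\|+R_{C_O,a_O}(-w_O)+\sum_{I\subseteq J}F^I_a(z_I-w_I)\Big).$$

The first three terms do not depend on $z$. By (L) for the cells, the expression for $w$ is at least

$$\langle a,w\rangle+R_{C^0,a}(z_J-w)-19\eta\|z_J\|.$$

Since $w+C^0\subseteq C$, it follows that

$$F^J_a(z_J)\ge R_{C,a}(z_J)-19\eta\|z_J\|.\tag{6}$$

Next take $g\in C$ with $\|g\|\le\Lambda$. Choose $w\in\mathcal N$ and $c^0\in C^0$ with $\|g-w-c^0\|\le\eta$. Then $\|w\|\le\|g\|+\eta$ and $\|c^0\|\le2\|g\|+2\eta\le3\Lambda$. These choices do not depend on $a$. Apply (U) to $c^0_I$ in each cell, and use $c^0_O$ in the minimum defining $R_{C_O,a_O}$. This gives

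$$\begin{aligned}\mathbb E\sup_a\big(F^J_a(z_J)-\langle a,g\rangle\big)&\le\eta+\|z_J-w-c^0\|+19\eta(\|w\|+\|c^0\|+|J|)\\&\le\|z_J-g\|+57\eta(\|g\|+|J|).\end{aligned}\tag{7}$$

*Step 3: Random cuts.* We use the shifting technique [6]. Independently of the earlier choices, pick a uniform residue modulo $L$, and cut $[m]$ at each interior $i_s$ whose index $s$ has that residue. Each resulting piece $J$ has at most $2L$ cells. Let

$$F_a(z)=\sum_JF^J_a(z_J),$$

a formula of depth $3q+1$. Property (L) follows from Eq. 6 and subadditivity.

For (U), fix $c\in C$ with $\|c\|\le\Lambda$. Let $g^i$ be a point of $C$ closest to $c_{\le i}$, so that $g^0=0$ and $g^m=c$. For a piece $J=(i,j]$, set $g^J=g^j-g^i$. Then $\sum_Jg^J=c$ and

$$\|g^J-c_J\|\le\rho_i(c)+\rho_j(c)\le\|c_{\le i}\|+\|c_{>j}\|.$$

In particular $\|g^J\|\le\|c\|\le\Lambda$. Let $\Delta=\sum_J\|g^J-c_J\|$. Each interior $i_s$ is a cut with probability $1/L$, so Eq. 5 gives

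$$\mathbb E\Delta\le\frac{2\|c\|}{\eta L}\le2\eta\|c\|.$$

Summing Eq. 7 over the pieces with $g=g^J$, we obtain

$$\begin{aligned}\mathbb E\sup_a\big(F_a(z)-\langle a,c\rangle\big)&\le\|z-c\|+\mathbb E\Delta+57\eta(\|c\|+\mathbb E\Delta+m)\\&\le\|z-c\|+100\eta(\|c\|+m).\end{aligned}$$

Each level of the induction divides $\epsilon$ by 100 and multiplies $\Lambda$ by 6. Taking $M$ to be the largest net size at any level gives the stated bound. □

### 3.3 Sketch Details

We next show that one sketch serves all formulas on a given hierarchy. The construction iterates the precision sampling method of Andoni et al. [4], using the exponential weights of Andoni [1]. Sketches for sums of norms were earlier applied to EMD in [2]. Padding with zero coordinates and zero formulas lets us assume that the hierarchy is the complete $m$-ary tree.

**Lemma 7.** *For $m,M\ge2$ and $D\ge0$, there is a random integer matrix $S$ with $(2^D\epsilon^{-1}\log mM)^{O(D)}$ rows and entries of magnitude $(2^Dm/\epsilon)^{O(D)}$ with the following property. For every $M$-formula $F$ on the complete $m$-ary hierarchy of depth $D$ and every real vector $x$, we can recover $F(x)\pm\epsilon\|x\|$ from $S$ and $Sx$ with probability at least $9/10$.*

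*Proof.* For $D=0$ we store $x$. Otherwise, write $x=(x_1,\dots,x_m)$ according to the subtrees of the root. Let $\gamma$ be a sufficiently small constant multiple of $\epsilon$, and let $S'$ be the sketch for depth $D-1$ and error $\gamma$.

Given formulas $F_1,\dots,F_m$ on the subtrees, put

$$v_j=F_j(x_j)-F_j(0)+2\|x_j\|\in\big[\|x_j\|,3\|x_j\|\big],\qquad\Sigma=\sum_jv_j.$$

We will estimate $\Sigma$ to within $O(\gamma)\|x\|$, with failure probability at most $1/(10(M+1))$, from a sketch that does not depend on the $F_j$. This suffices. Taking all $F_j=0$ estimates $2\|x\|$. Subtraction then estimates each of the at most $M$ sums at the root of $F$, and we return their minimum or maximum.

A *trial* begins by drawing independent standard exponential variables $\xi_j$ and setting

$$u_j=\gamma\left\lceil\gamma^{-1}\min(1/\xi_j,\ m/\gamma)\right\rceil.$$

We have $\mathbb Eu_j\le\beta:=2+\ln(m/\gamma)$. With probability at least $1-2\gamma$, therefore,

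$$1/\xi_j\le u_j\le1/\xi_j+\gamma\ \text{ for all }j,\qquad\text{and}\qquad\sum_ju_j\|x_j\|\le\beta\|x\|/\gamma.\tag{8}$$

The trial has $O(\log(m/\gamma))$ independent tables. Each table hashes $[m]$ randomly into $\lceil10\beta/\gamma^2\rceil$ buckets and draws a fresh $S'$. Each bucket stores $S'\sum_j(u_j/\gamma)x_j$, where the sum is over its indices. The coefficients $u_j/\gamma$ are integers.

Assume Eq. 8, and fix $j$ and a table. Dividing the bucket of $j$ by $u_j/\gamma$ gives $S'(x_j+\nu)$. By Markov's inequality, $\|\nu\|\le\gamma\|x\|/u_j$ with probability at least $9/10$. Decode both $F_j$ and the $\ell_1$ norm, which is also a formula, from this vector. With probability at least $7/10$, this estimates $v_j$ with error at most

$$3\gamma\|x_j+\nu\|+3\|\nu\|\le3\gamma v_j+6\gamma\|x\|/u_j.$$

With probability at least $1-\gamma$, the medians $\tilde v_j$ over the tables satisfy the last bound for all $j$.

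The trial outputs $Y=\max_ju_j\tilde v_j$. Let $Z=\max_jv_j/\xi_j$. We have shown that

$$|Y-Z|\le10\gamma(Z+\Sigma)$$

with probability at least $1-3\gamma$. If $\Sigma=0$, this says $Y=0$. Otherwise $\Pr[Z\le s\Sigma]=e^{-1/s}$ for $s>0$, and this function equals $1/2$ and has positive derivative at $s=1/\ln2$. In either case there is an absolute constant $K$ such that the events $Y\ln2>(1+K\gamma)\Sigma$ and $Y\ln2<(1-K\gamma)\Sigma$ each have probability at most $1/2-\gamma$. The median of $Y\ln 2$ over $O(\gamma^{-2}\log M)$ trials is the required estimate.

One level multiplies the number of rows by $O(\gamma^{-4}\log^2(m/\gamma)\log M)$ and the largest entry by $O(m/\gamma^2)$. The error parameter is at least $\epsilon/2^{O(D)}$ at every level, which gives the stated bounds. □

*Proof of Theorem 3.* Order the edges so that $C$ has width at most $q$, and draw $T$ from Theorem 1. By Eq. 1 and Markov's inequality, with probability at least $9/10$,

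$$\|z\|\le O(\log^3n)\cdot\mathrm{EMD}(A,B).$$

Let $\epsilon_0$ be a sufficiently small constant multiple of $\epsilon/\log^3n$. Draw a hierarchy and a formula $F_0$ from Lemma 4, with error $\epsilon_0$ and $\Lambda=2mnkW$. Sketch $y=mz$ using Lemma 7 with error $\epsilon_0$.

A point $c\in C$ closest to $y$ has $\|c\|\le2\|y\|\le\Lambda$. By (L) and (U), the random variable

$$F_0(y)-R_{C,0}(y)+\epsilon_0\|y\|$$

is nonnegative and has expectation at most $\epsilon_0(3\|y\|+m)$. Apply Markov's inequality and Lemma 7, and divide the decoded value by $m$. With overall probability at least $7/10$, the bound on $\|z\|$ holds and we obtain $\mathrm{EMD}(A,B)$ with error at most

$$31\epsilon_0(\|z\|+1)\le\epsilon\max(\mathrm{EMD}(A,B),1).$$

Since EMD is an integer, replacing estimates below $1/2$ by zero makes the guarantee multiplicative. The size bound follows by substituting $D=3q+1$ and the bound on $\log M$ into Lemma 7. □

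## 4 Apex-Trees and Outerplanar Graphs

We now show that two families of treewidth two do not have fully polynomial sketches.

**Theorem 8.** *For every sufficiently small $\epsilon$, there are a graph $G$ and a value $k$, with $\log nkW\le1/\epsilon$, for which every one-way protocol that $(1+\epsilon)$-approximates EMD uses $(1/\epsilon)^{\Omega(\log1/\epsilon)}$ bits. The graph can be taken to be an apex-tree with unit lengths, or an outerplanar graph with integer lengths.*

Both cases come from maximum flow in a tree. Take a complete binary tree of height $h$ with $N=2^h$ leaves, and let $n_v$ be the number of leaves in the subtree of $v$. Alice has a bit $x_v$ for each leaf, and exactly $N/2$ of these bits are 1. Bob has an integer capacity $\kappa_v\in[0,n_v]$ for each node. Define

$$\mathrm{val}(v)=\begin{cases}\min(\kappa_v,x_v)&\text{if $v$ is a leaf,}\\ \min(\kappa_v,\mathrm{val}(v')+\mathrm{val}(v''))&\text{if $v$ has children }v',v'',\end{cases}$$

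and write $\mathrm{val}$ for the value at the root.

**Lemma 9.** *Let $h=(H+1)r+1$ for integers $H\ge2$ and $r\ge1$. Estimating $\mathrm{val}$ with additive error less than $N/4^{r+1}$, with probability at least $2/3$, requires $\Omega(H^r)$ bits from Alice to Bob.*

*Proof.* We reduce from augmented indexing. Alice has bits $s_p$ indexed by $p\in[H]^r$, ordered lexicographically with the first coordinate most significant. Bob has an index $p^*$ and all $s_p$ with $p>p^*$. Recovering $s_{p^*}$ with probability $2/3$ requires $\Omega(H^r)$ bits of one-way communication [7, 17].

Read the address of a leaf from the root as

$$(\sigma_r,u_r,\dots,\sigma_1,u_1,\sigma_0),\qquad\sigma_j\in\{0,1\},\quad u_j\in\{0,1\}^H.$$

Alice gives this leaf the bit $P(u_1,\dots,u_r)\oplus\sigma_0$, where, over $\mathbb F_2$,

$$P=\sum_ps_p\prod_{l=1}^ru_{l,p_l}.$$

Exactly half of her bits are 1.

For $0\le j\le r$, let $P_j$ be the sum of $s_p\prod_{l>j}u_{l,p_l}$ over those $p\le p^*$ that agree with $p^*$ in the first $j$ coordinates. Bob knows $P\oplus P_0$, and $P_r=s_{p^*}$. By the choice of order,

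$$P_{j-1}=u_{j,p_j^*}P_j\oplus Q_j,\tag{9}$$

where $Q_j$ depends on $u_j$ only through its first $p^*_j-1$ bits.

Call a node with address $(\sigma_r,u_r,\dots,\sigma_{j+1},u_{j+1})$ a *$j$-node*. Its address determines the value of $P_j$. Set $\Delta_j=2^{(H-1)j}$, $\alpha_0=0$ and $\alpha_j=2^{H-1}(4\alpha_{j-1}+\Delta_{j-1})$. We claim that, for every $j$-node $v$ and bit $\beta$, Bob can set the capacities in the subtree of $v$ so that

$$\mathrm{val}(v)=\alpha_j+\Delta_j\cdot(P_j\oplus\beta).\tag{10}$$

Any node $w$ whose capacity we leave unspecified gets capacity $n_w$, which imposes no restriction. Any larger capacity can be lowered to $n_w$ without effect.

For $j=0$, Bob gives capacity 1 to the leaf with $\sigma_0=\beta\oplus P\oplus P_0$ and capacity 0 to its sibling.

For $j\ge1$, write $i=p_j^*$ and $y=P_j\oplus\beta$. At the $(j-1)$-node $(v,\sigma_j,u_j)$, Bob applies the claim with the bit $\sigma_j\oplus\beta u_{j,i}$. By Eq. 9, that node has value

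$$\alpha_{j-1}+\Delta_{j-1}\cdot(Q_j\oplus\sigma_j\oplus u_{j,i}y).$$

Consider a node $w=(v,\sigma_j,u_{j,1},\dots,u_{j,i-1})$, whose address determines $b=Q_j\oplus\sigma_j$. The subtree of one child contains $2^{H-i}$ of the $(j-1)$-nodes, all carrying the bit $b$. The subtree of the other contains equally many, all carrying $b\oplus y$. Bob sets $\kappa_w=2^{H-i}(2\alpha_{j-1}+\Delta_{j-1})$, so that

$$\mathrm{val}(w)=2^{H-i}\big(2\alpha_{j-1}+\Delta_{j-1}\cdot(b\vee y)\big).$$

Summing $b\vee y$ over the two values of $\sigma_j$ gives $1+y$. Summing also over the $2^{i-1}$ prefixes of $u_j$ gives

$$\mathrm{val}(v)=2^{H-1}\big(4\alpha_{j-1}+\Delta_{j-1}(1+y)\big),$$

which is Eq. 10.

At the root, with $\beta=0$, we get $\mathrm{val}=\alpha_r+\Delta_rs_{p^*}$. Since $\Delta_r=2N/4^{r+1}$, the estimate determines $s_{p^*}$. □

### 4.1 Reduction Details

It is enough for Alice and Bob to construct integer vectors $\mu_A,\mu_B$ on the nodes, each summing to zero and with entries in $[-N,N]$. They then take $A=N\mathbf 1+\mu_A$ and $B=N\mathbf 1-\mu_B$. These multi-sets have size $k=nN$, and $A-B=\mu_A+\mu_B$. In the next two lemmas the graph depends only on $h$.

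**Lemma 10.** *There is an apex-tree with $O(N)$ nodes and unit lengths on which the players can form, without communication, multi-sets with*

$$\mathrm{EMD}(A,B)=\sum_v\kappa_v+3N/2-\mathrm{val}.$$

*Proof.* Add nodes $o$ and $o'$ to the nodes of the binary tree, and regard $o'$ as the parent of the root. Create the following directed edges, along with a flow $f$:

- a two-edge path from each tree node $v$ to its parent, whose edges carry $0$ and $\kappa_v$;
- a two-edge path from $o$ to each leaf $v$, whose edges carry $0$ and $x_v$;
- an edge from $o'$ to $o$ carrying $N$.

Deleting $o$ leaves a tree. Let $\mu_A$ be the net outflow of the second part of $f$, and let $\mu_B$ be that of the rest. Then $\mathrm{EMD}(A,B)$ is the minimum of $\|f-c\|$ over circulations $c$.

A circulation is given by a value $c_v$ on the path leaving each tree node, with $c_v=c_{v'}+c_{v''}$ at internal nodes. Using $|s|+|s-\kappa|=\kappa+2\operatorname{dist}(s,[0,\kappa])$, we get

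$$\|f-c\|=\sum_v\kappa_v+N/2+2\Theta+|N-c_{\rm root}|,$$

where

$$\Theta=\sum_v\operatorname{dist}(c_v,[0,\kappa_v])+\sum_{\text{leaves }v}\operatorname{dist}(c_v,[0,x_v]).$$

By induction from the leaves, $c_v$ exceeds $\mathrm{val}(v)$ by at most the contribution of the subtree of $v$ to $\Theta$. Thus $2\Theta+|N-c_{\rm root}|\ge N-\mathrm{val}$. A maximum flow in the tree has $\Theta=0$ and $c_{\rm root}=\mathrm{val}$, so it attains equality. □

**Lemma 11.** *There is an outerplanar graph with $O(hN)$ nodes and integer lengths at most $2N$ on which the players can form, without communication, multi-sets with*

$$\mathrm{EMD}(A,B)=2(h+1)N+N/2+2\,\mathrm{val}.$$

*Proof.* For each tree node $v$ we build a graph $G_v$ with a left and a right terminal. From left to right, concatenate an *outer path* of $2n_v$ unit edges, an *inner path* of $2n_v$ unit edges, and a *body*. If $v$ has children, the body is $G_{v'}$ followed by $G_{v''}$. If $v$ is a leaf, it is a path of two unit edges. Add a chord of length $2n_v$ from the left end of the inner path to the right end of the body. The graph at the root is a path with non-crossing chords, so it is outerplanar.

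For each $v$, Bob marks $2n_v-\kappa_v$ edges of the outer path and $\kappa_v$ edges of the inner path. For each leaf, Alice marks $1-x_v$ edges of the body. The number of marked edges is $K=2(h+1)N+N/2$.

For each marked edge, the player who marked it contributes $+1$ at its right end and $-1$ at its left end. Bob also contributes $+1$ at the left terminal of the whole graph and $-1$ at the right terminal. This defines $\mu_A$ and $\mu_B$.

For the upper bound, give marked edges *signed length* $-1$ and all other edges their usual length. The outer and inner paths of $v$ have signed lengths $2\kappa_v-2n_v$ and $2n_v-2\kappa_v$, and a leaf body has signed length $2x_v$. Crossing $G_v$ by its chord therefore has signed length $2\kappa_v$. Crossing through the body has the signed length of the body alone. By induction, some left-to-right path through the whole graph has signed length $2\,\mathrm{val}$. Send one unit along this path and one unit leftwards along each marked edge. This flow has net outflow $A-B$ and cost $K+2\,\mathrm{val}$.

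For the lower bound, we claim that for each $y\in[0,2\,\mathrm{val}(v)]$ there is a 1-Lipschitz function $\phi$ on $G_v$ that, from left to right, drops by 1 on each marked edge and rises by $y$ between the terminals.

First make $\phi$ rise by $y$ across the body. At an internal node, split $y$ between the children and use induction. At a leaf with $x_v=1$, use increments $y/2$ and $y/2$. At a leaf with $x_v=0$ we have $y=0$, and we use $-1$ on the marked edge and $+1$ on the other.

On the outer and inner paths, use the signed lengths as increments. The two totals cancel. The rise across the chord is $2n_v-2\kappa_v+y\in[0,2n_v]$, which proves the claim.

Taking $y=2\,\mathrm{val}$ at the root gives

$$\mathrm{EMD}(A,B)\ge\sum_{b\in B}\phi(b)-\sum_{a\in A}\phi(a)=K+2\,\mathrm{val}.\qquad\square$$

*Proof of Theorem 8.* Set $r=\lfloor\frac14\log_2(1/\epsilon)\rfloor$, $H=2^r$ and $h=(H+1)r+1$. In both constructions, $\log nkW=O(r2^r)\le1/\epsilon$ for small $\epsilon$. In both, $\mathrm{EMD}(A,B)\le(2h+5)N$, and Bob knows every term of its expression except $\mathrm{val}$. A $(1+\epsilon)$-approximation therefore gives him $\mathrm{val}$ with error at most

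$$16^{-r}(2h+5)N<N/4^{r+1}$$

for large $r$. By Lemma 9, the protocol uses $\Omega(2^{r^2})=(1/\epsilon)^{\Omega(\log1/\epsilon)}$ bits. □

## 5 Arbitrary Minor-Closed Families

The two families of Section 4 are the only obstructions. This rests on the following theorem, conjectured by Seymour.

**Theorem 12** (Huynh et al. [13], Dang and Thomas [10])**.** *For every apex-forest $H_1$ and outerplanar graph $H_2$, there is a $p$ such that every 2-connected graph of pathwidth at least $p$ has $H_1$ or $H_2$ as a minor.*

**Theorem 13.** *Let $\mathcal F$ be a minor-closed family of graphs, and consider its connected members with arbitrary edge lengths in $[W]$. The following are equivalent.*

1. *EMD has $(1+\epsilon)$-approximate linear sketches of $\operatorname{poly}(1/\epsilon,\log nkW)$ bits.*
2. *EMD has $(1+\epsilon)$-approximate one-way protocols of $\operatorname{poly}(1/\epsilon,\log nkW)$ bits.*
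3. *$\mathcal F$ excludes some apex-forest and some outerplanar graph.*
4. *The graphs in $\mathcal F$ have bounded width.*

*Proof.* Statement 1 implies statement 2, since Alice can send $SA$. If $\mathcal F$ contains all apex-forests or all outerplanar graphs, Theorem 8 contradicts statement 2. Hence 2 implies 3. Under statement 3, the blocks of graphs in $\mathcal F$ have bounded pathwidth by Theorem 12, and Lemma 2 gives statement 4. Finally, 4 implies 1 by Theorem 3. □

Theorem 13 concerns the joint dependence on $\epsilon$ and the input size. It does not decide whether apex-forests and outerplanar graphs have sketches of size $f(\epsilon)\operatorname{polylog}nkW$, although Theorem 8 shows that any such $f$ is at least $(1/\epsilon)^{\Omega(\log1/\epsilon)}$. We also leave open whether the exponent in Theorem 3 must grow with $q$.
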